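# Optimal Stopping on a Sliding Window: Hilbert Space Methods, Prophet Inequalities, and the Value of Foresight

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study optimal stopping when each reward is a nonnegative function of the last $n$ terms of an i.i.d. sequence. An example is the derivative of Tsitsiklis and Van Roy that pays the return on a stock over the past $n$ days. A prophet who sees the whole future can in general earn nearly $n+1$ times the optimal expected reward. We prove that the factor falls to $O(\log n)$ whenever the rewards are symmetric functions of the window, whatever the distribution, horizon, or dependence on time. The logarithm is necessary, up to a factor $\log\log\log n$. For the derivative itself, we prove a bound independent of the window, the discount factor, and the distribution of returns. We also show that thresholding strategies for this derivative can lose a factor of order $\sqrt n$.

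## 1 Introduction

Tsitsiklis and Van Roy (1997) test their approximation algorithm on a security that pays the current stock price divided by the price one hundred days earlier. They interpret it as an oracle with limited foresight, and they ask how much a thresholding strategy can be improved. Their interpretation suggests a further question: how much more would the security be worth to a holder with complete foresight, and does the advantage grow with the length of the window? We answer this for their security and, up to lower-order factors, for the class of all rewards that ignore the order of the observations in the window. This class includes functions of moving sums, realized variances and correlations, and empirical quantiles.

Comparisons of this kind are called prophet inequalities. The best constant is 2 for independent nonnegative rewards (Krengel and Sucheston, 1978), and it equals the number of dates under arbitrary dependence (Hill and Kertz, 1992). The closest earlier work is that of Immorlica, Singla, and Waggoner (2020), on nonnegative linear combinations of independent nonnegative variables. On windows of length $n$, their results give a factor $O(n)$, and a constant for unweighted sums. For nonlinear functions of a window, we know of no earlier bound better than linear in $n$.

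Symmetry helps for the following reason. At each step one observation enters the window and another leaves. Under symmetry the two matter equally, and the holder already knows the observations that will leave. She therefore foresees half of the fluctuation. Our results show that the other half is worth at most a logarithmic factor.

Section 2 fixes notation, and Section 3 proves the general inequality. Section 4 shows that the logarithm cannot be removed. Section 5 treats the derivative, and Section 6 gives two extensions. The closing section discusses related work and open questions.

## 2 The Sliding Window Problem

Let $\xi_1,\xi_2,\ldots$ be i.i.d. with law $\nu$ on an arbitrary measurable space, and let
$$x_t=(\xi_{t+1},\ldots,\xi_{t+n}),\qquad t=0,1,2,\ldots.$$
This is an ergodic Markov process with steady-state distribution $\pi=\nu^n$ and transition operator
$$(PJ)(x)=\int J(x(2),\ldots,x(n),y)\,\nu(dy).$$
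Stopping times refer to $\mathcal F_t=\sigma(x_0,\ldots,x_t)$. Given reward functions $G_t\ge0$ with $E[G_t(x_t)]<\infty$, we write $X_t=G_t(x_t)$ and $X_\infty=0$. The values to the holder and to the prophet are
$$V=\sup_\tau E[X_\tau],\qquad M=E\Big[\sup_t X_t\Big].$$
Both are averaged over the initial state. Discounted problems correspond to $G_t=\alpha^tG$, in which case $V$ is the quantity $E[J^*(x_0)]$ of Tsitsiklis and Van Roy. Finite-horizon problems have $G_t=0$ for large $t$.

We write $\|\cdot\|$ for the norm of $L_2(\pi)$, and also for the $L_2$ norm of a random variable.

## 3 A Prophet Inequality

### 3.1 Assumption and Main Result

We need only one assumption.

**Assumption 1** *Each $G_t$ is symmetric, that is, invariant under permutations of its $n$ arguments.*

**Theorem 1** *(a) Without Assumption 1, we have $M\le(n+1)V$, and the constant is best possible.*

*(b) Under Assumption 1,*
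$$M\le 900\,(1+\log n)\,V.$$

### 3.2 Preliminaries

We first reduce the problem to short blocks of dates, using the threshold argument that goes back to Samuel-Cahn (1984). Let $B_j=\{jb,\ldots,jb+b-1\}$. A stopping time is *local* to $B_j$ if it takes values in $B_j$ and is a stopping time of the process $x_{jb},x_{jb+1},\ldots$.

**Lemma 1** *Let $b,k$ be positive integers with $(k-1)b\ge n-1$, and let $a,C>0$. Suppose that for every $u>0$ and every $j$, some $\tau_j$ local to $B_j$ satisfies*
$$E\Big[\big(\max_{t\in B_j}X_t-au\big)^+\Big]\le C\,E[(X_{\tau_j}-u)^+].$$
*Then $M\le(a+kC)V$.*

**Proof:** Take a finite $u$ with $0<u\le M/(a+kC)$, and let $v_j=E[(X_{\tau_j}-u)^+]$. Since $M\le au+C\sum_jv_j$, we have $\sum_jv_j\ge ku$. Hence the $v_j$ in some residue class modulo $k$ sum to at least $u$.

Blocks in this class involve disjoint sets of the $\xi_i$, so they are independent. Stop at the first $\tau_j$ in the class for which $X_{\tau_j}>u$, and let $q$ be the probability of never stopping. Each block is reached with probability at least $q$, so the expected reward is at least $(1-q)u+qu=u$. **q.e.d.**

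For $I\subseteq\{1,\ldots,n\}$, let $S_I$ average a function over all permutations of the coordinates in $I$, and let $S=S_{\{1,\ldots,n\}}$. Let $E_j$ integrate out the first $j$ coordinates. These operators are orthogonal projections in $L_2(\pi)$. For symmetric $\psi$ we have $P\psi=E_1\psi$, and we define
$$\mathcal I(\psi)=\|\psi-E_1\psi\|^2.$$

The next lemma is the central step. It says that a function that depends little on its oldest coordinates depends little on any coordinate once it is symmetrized.

**Lemma 2** *For $W\in L_2(\pi)$, let $e_j(W)=\|W-E_jW\|^2$. Then*
$$\mathcal I(SW)\le\sum_{j=1}^{n-1}\frac{e_j(W)}{j(j+1)}+\frac{e_n(W)}n.$$

**Proof:** Let $\psi=SW$. We use the orthogonal decomposition $\psi=\sum_{A\subseteq\{1,\ldots,n\}}\psi_A$ of Hoeffding (1948), in which $\psi_A$ depends only on the coordinates in $A$ and integrates to zero in each of them. Since $\psi$ is symmetric, $\|\psi_A\|$ depends only on $|A|$, and each $\psi_d=\sum_{|A|=d}\psi_A$ is symmetric. Let $\chi=\sum_d(d/n)\psi_d$. Then
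$$\mathcal I(\psi)=\sum_d\frac dn\|\psi_d\|^2=\langle\psi,\chi\rangle=\langle W,\chi\rangle.$$

The operators $\Delta_j=E_{j-1}-E_j$ are mutually orthogonal projections, and $E_n\chi=0$. Therefore
$$\sum_{j=1}^nj\|\Delta_j\chi\|^2=\sum_{j=0}^{n-1}\|E_j\chi\|^2=\sum_{d=1}^n\frac{d^2}{n^2}\|\psi_d\|^2\sum_{j=0}^{n-1}\frac{\binom{n-j}d}{\binom nd}.$$
The inner sum equals $(n+1)/(d+1)\le n/d$, so the whole expression is at most $\mathcal I(\psi)$. By the Cauchy–Schwarz inequality,
$$\mathcal I(\psi)^2=\Big(\sum_j\langle\Delta_jW,\Delta_j\chi\rangle\Big)^2\le\mathcal I(\psi)\sum_{j=1}^n\frac{\|\Delta_jW\|^2}j.$$
Substitute $\|\Delta_jW\|^2=e_j(W)-e_{j-1}(W)$ and sum by parts. **q.e.d.**

For the next two lemmas, let $n\ge2$ and $h=\lfloor n/2\rfloor$. We call $\phi\in L_2(\pi)$ *pointed at $i$* if it is symmetric in the coordinates other than $i$ and $S\phi=0$.

**Lemma 3** *If $\phi$ is pointed at $i$, $i\in I$, and $|I|\ge n/2$, then $\|S_I\phi\|^2\le\|\phi\|^2/h$.*

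**Proof:** Let $\phi^j$ be $\phi$ with coordinates $i$ and $j$ interchanged. Then $\sum_j\phi^j=nS\phi=0$. The inner products of distinct $\phi^j$ are all equal, so each is $-\|\phi\|^2/(n-1)$. With $k=|I|$,
$$\|S_I\phi\|^2=\Big\|\frac1k\sum_{j\in I}\phi^j\Big\|^2=\frac{n-k}{k(n-1)}\|\phi\|^2\le\frac{\|\phi\|^2}h.$$
**q.e.d.**

As a consequence, pointed functions behave almost like martingale differences.

**Lemma 4** *If $\phi_0,\ldots,\phi_{h-1}$ are pointed at $1$, then*
$$\Big\|\max_{k\le h}\Big|\sum_{t<k}\phi_t(x_t)\Big|\,\Big\|\le3\Big(\sum_t\|\phi_t\|^2\Big)^{1/2}.$$
*If $\phi_1,\ldots,\phi_h$ are pointed at $n$, the same holds for the sums $\sum_{t=1}^k\phi_t(x_t)$, with $6$ in place of $3$.*

**Proof:** Let $\mathcal G_t$ consist of the events determined by $\xi_1,\ldots,\xi_{n+h}$ that are invariant under permutations of $\xi_{t+1},\ldots,\xi_n$. These $\sigma$-algebras increase with $t$. In the first case, $\phi_t(x_t)$ is $\mathcal G_{t+1}$-measurable, and
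$$E[\phi_t(x_t)\mid\mathcal G_t]=(S_{\{1,\ldots,n-t\}}\phi_t)(x_t).$$
By Lemma 3 and the Cauchy–Schwarz inequality, the norms of these conditional means sum to at most $(\sum_t\|\phi_t\|^2)^{1/2}$. Subtracting them leaves martingale differences, which contribute at most twice this amount by Doob's $L_2$ inequality.

In the second case, apply the first to the reversed sequence $\xi_{n+h},\ldots,\xi_1$. This bounds the tail sums, and each partial sum is a difference of two tail sums. **q.e.d.**

### 3.3 Proof of Theorem 1

The bound in Part (a) is Lemma 1 with $a=b=C=1$ and $k=n$. For tightness, we use the usual martingale example. Let $\xi_i$ be Bernoulli with mean $\epsilon$, let $X_t=\epsilon^{-t}\xi_{n+1}\cdots\xi_{n+t}$ for $0\le t\le n$, and let later rewards vanish. Then $V=1$ and $M=1+n(1-\epsilon)$.

For Part (b), we may assume $n\ge2$. Let $h=\lfloor n/2\rfloor$ and $H=\sum_{j=1}^n1/j$. We will show that
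$$E\Big[\max_{t\le h}X_t\Big]\le289\,H\,v,\qquad\text{where } v=\max_{\tau\le h}E[X_\tau].\tag{1}$$
Applied to the symmetric rewards $(G_{j(h+1)+t}-u)^+$, this verifies the hypothesis of Lemma 1 with $b=h+1$, $k=3$, $a=1$, and $C=289H$. Part (b) then follows.

Define the value functions by $J_t=0$ for $t>h$ and $J_t=\max\{G_t,PJ_{t+1}\}$ for $t\le h$. Their means are nonincreasing in $t$, and $E[J_0(x_0)]=v$. By backward induction, $J_t$ is symmetric in its last $n-h+t$ coordinates. Let
$$W_t=\sqrt{J_t},\qquad\psi_t=SW_t.$$
Then $\|\psi_t\|^2\le\|W_t\|^2\le v$. Assumption 1 gives $\psi_t\ge\sqrt{G_t}$, so it suffices to bound $\|\max_t\psi_t(x_t)\|$.

*Step 1: the functions $\psi_t$ are smooth.* The function $P^jJ_{t+j}$ ignores the first $j$ coordinates and lies between $0$ and $J_t$. Since $(\sqrt y-\sqrt z)^2\le y-z$ for $y\ge z\ge0$,
$$e_j(W_t)\le\big\|W_t-\sqrt{P^jJ_{t+j}}\big\|^2\le E[J_t(x_0)]-E[J_{t+j}(x_0)].$$
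Summing over $t$ gives $\sum_te_j(W_t)\le jv$. By Lemma 2,
$$\sum_t\mathcal I(\psi_t)\le Hv.\tag{2}$$

*Step 2: the newest coordinate is nearly typical.* Let $U_t=S_{\{1,\ldots,n-1\}}W_t$ and $\delta_t=U_t-\psi_t$. Then $\delta_t$ is pointed at $n$ and is an orthogonal projection of $W_t$. If $I$ consists of the last $n-h$ coordinates, then $S_IW_t=W_t$, and Lemma 3 gives
$$\|\delta_t\|^2=\langle\delta_t,W_t\rangle=\langle S_I\delta_t,W_t\rangle\le\|\delta_t\|\sqrt{v/h}.$$
Hence
$$\sum_{t=1}^h\|\delta_t\|^2\le v.\tag{3}$$

*Step 3: the increments.* Jensen's inequality gives $W_t\ge PW_{t+1}$. Since $PU_{t+1}=S_{\{2,\ldots,n\}}PW_{t+1}$, applying $S$ yields $\psi_t\ge SPU_{t+1}$. Setting $\phi_t=PU_{t+1}-SPU_{t+1}$, we obtain
$$\psi_{t+1}(x_{t+1})-\psi_t(x_t)\le\big[U_{t+1}(x_{t+1})-(PU_{t+1})(x_t)\big]+\phi_t(x_t)-\delta_{t+1}(x_{t+1}).$$

The bracketed term is a martingale difference with norm at most $\beta_t=\mathcal I(\psi_{t+1})^{1/2}+\|\delta_{t+1}\|$. The function $\phi_t$ is pointed at $1$. Since $S$ projects onto the symmetric functions and $P$ is a nonexpansion,
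$$\|\phi_t\|\le\|PU_{t+1}-\psi_{t+1}\|\le\|P\psi_{t+1}-\psi_{t+1}\|+\|P\delta_{t+1}\|\le\beta_t.$$

By (2) and (3), $(\sum_{t<h}\beta_t^2)^{1/2}\le(\sqrt H+1)\sqrt v$. We now sum the increments, applying Doob's inequality to the first term and Lemma 4 to the other two:
$$\Big\|\max_{t\le h}\psi_t(x_t)\Big\|\le\sqrt v+(2+3)(\sqrt H+1)\sqrt v+6\sqrt v\le17\sqrt{Hv}.$$
Squaring proves (1). **q.e.d.**

## 4 On the Necessity of the Logarithm

The logarithm appears even for payoffs that depend only on the trailing returns of lognormal stocks. In this section the $\xi_i$ are standard normal, and $Z_t=\xi_{t+1}+\cdots+\xi_{t+n}$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

**Theorem 2** *For all sufficiently large $n$, the following hold.*

*(a) With $\xi_i\in\Re$, there are rewards $X_t=f_t(Z_t)$ for which*
$$\frac MV\ge\frac{\log n}{100\log\log\log n}.$$

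*(b) With $\xi_i\in\Re^3$, $\alpha=1-1/n$, and the discounted rewards $X_t=\alpha^t\min\{1,1/|Z_t|\}$,*
$$\frac MV\ge e^{-C\sqrt{\log\log n}}\,\log n.$$

### 4.1 Proof of Part (a)

Suppose a set has period $p$ and density $\theta$. A normal variable with standard deviation at least $p/2$ falls in the set with probability between $\theta/2$ and $2\theta$, because the $j$th Fourier coefficient of its law modulo $p$ has modulus at most $e^{-\pi^2j^2/2}$.

Let $K$ be the least even integer with $K\ge\max\{16,\sqrt{512\log\log n}\}$, and let $m=\lfloor\log n/(2\log K)\rfloor$. For $\ell=1,\ldots,m$, define
$$D_\ell=\{z:\ z\bmod K^j\in[0,K^j/2)\text{ for }j=\ell,\ldots,m\}.$$
This set has period $K^m\le\sqrt n$ and density $2^{\ell-m-1}$, and it is a union of intervals of length $K^\ell/2$. Let $A_\ell$ be the union of their middle halves. Put $T=K^{2m-2}$ and $t_\ell=T-K^{2\ell-2}$, and let
$$X_{t_\ell}=2^{m-\ell}\,\mathbf 1\{Z_{t_\ell}\in A_\ell\},$$
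with zero reward at all other dates. Each $X_{t_\ell}$ has mean at least $1/8$. The nonzero rewards are distinct powers of two, so their maximum is at least half their sum. Thus $M\ge m/16$.

To bound $V$, consider the martingale $N_t=2^m\,\mathrm{Prob}[Z_T\in D_1\mid\mathcal F_t]$, whose mean is at most 2. Let $O_\ell=\xi_{t_\ell+1}+\cdots+\xi_T$. Given $\mathcal F_{t_\ell}$, the variable $Z_T$ is normal with mean $y=Z_{t_\ell}-O_\ell$ and standard deviation $K^{\ell-1}$.

If $Z_{t_\ell}\in A_\ell$ and $|O_\ell|\le K^\ell/16$, then $[y,y+K^{\ell-1})\subseteq D_\ell$. The set $D_1$ fills a fraction $2^{1-\ell}$ of this interval, on which the conditional density of $Z_T$ exceeds $K^{1-\ell}/5$. Therefore
$$X_{t_\ell}\le\tfrac52N_{t_\ell}+X_{t_\ell}\mathbf 1\{|O_\ell|>K^\ell/16\}.$$

Given $O_\ell$, the variance of $Z_{t_\ell}$ is at least $n/4$, so $E[X_{t_\ell}\mid O_\ell]\le1/2$. Also, $\mathrm{Prob}[|O_\ell|>K^\ell/16]\le2e^{-K^2/512}$. Optional stopping now gives $V\le5+me^{-K^2/512}\le6$. The result follows because $m\sim\log n/\log\log\log n$. **q.e.d.**

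### 4.2 Proof of Part (b)

For $1\le r\le\sqrt n$, let $N(r)$ count the dates $t\le n/2$ with $|Z_t|\le r$. Then $E[N(r)]\ge cr^3n^{-1/2}$. For $s<t\le n/2$, the difference $Z_t-Z_s$ is independent of the terms common to both windows, of which there are at least $n/2$. Hence
$$\mathrm{Prob}[|Z_s|\le r,\ |Z_t|\le r]\le Cr^3n^{-3/2}\min\{1,r^3(t-s)^{-3/2}\}.$$
It follows that $E[N(r)^2]\le Cr^5n^{-1/2}$, and so $\mathrm{Prob}[N(r)>0]\ge crn^{-1/2}$. Since $\alpha^{n/2}\ge1/2$,
$$M\ge\frac12\int_1^{\sqrt n}\mathrm{Prob}[N(r)>0]\,\frac{dr}{r^2}\ge cn^{-1/2}\log n.$$

To bound $V$, we use the supermartingale
$$N_t=E\Big[\sum_{s\ge t}\alpha^s\mathbf 1\{|Z_s|\le1\}\,\Big|\,\mathcal F_t\Big],\qquad E[N_0]\le Cn^{-1/2}.$$
Fix an integer $k$, and let $r\ge1$ range over the powers of two with $2^kr\le\sqrt n/2$. Call a date $t$ *$r$-calm* if, for some $w\in\{2r,4r,\ldots,2^kr\}$,
$$|\xi_{t+1}+\cdots+\xi_{t+s}|\le\sqrt k\,w\qquad\text{for all }s\le w^2.$$

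Suppose that $t$ is $r$-calm and $|Z_t|\le r$. For $w^2/2\le s\le w^2$, the conditional law of $Z_{t+s}$ is normal with covariance $sI$ and mean of norm at most $2\sqrt k\,w$. It gives the unit ball probability at least $ce^{-9k}w^{-3}$. Summing over $s$ gives $N_t\ge c\alpha^te^{-10k}/r$.

Let $F_{t,r}$ be the event that $|Z_t|\le r$ and $t$ is not $r$-calm. By considering the least $r\ge|Z_t|$, if there is one, we find
$$X_t\le2^{k+2}n^{-1/2}+Ce^{10k}N_t+\sum_r\frac2r\,\alpha^t\mathbf 1_{F_{t,r}}.\tag{4}$$

We next bound the probability of $\bigcup_{t<r^2}F_{t,r}$. Divide the indices $1,\ldots,2\cdot4^kr^2$ into $k$ consecutive segments, the $i$th ending at $2\cdot4^ir^2$. Let $2^ir\Gamma_i$ be the largest norm of a sum of consecutive terms within segment $i$. The $\Gamma_i$ are independent, and $E[e^{c\Gamma_i^2}]\le2$ by Lévy's maximal inequality.

If some $t<r^2$ is not $r$-calm, then $\sqrt k<\sum_{j\le i}2^{j-i}\Gamma_j$ for every $i\le k$. Summing over $i$ and using the Cauchy–Schwarz inequality gives $\sum_j\Gamma_j^2>k^2/4$. This event has probability at most $Ce^{-ck^2}$.

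Let $\Gamma_0=\max_{t<r^2}|Z_t-Z_0|/r$, so that $E[\Gamma_0^6]\le C$. If $|Z_t|\le r$ for some $t<r^2$, then $|Z_0|\le(1+\Gamma_0)r$. None of $\Gamma_0,\ldots,\Gamma_k$ involves the $\xi_i$ with $n/2<i\le n$. Given all the other variables, the last event therefore has probability at most $C(1+\Gamma_0)^3r^3n^{-3/2}$. By the Cauchy–Schwarz inequality,
$$\mathrm{Prob}\Big[\bigcup_{t<r^2}F_{t,r}\Big]\le Cr^3n^{-3/2}e^{-ck^2}.$$

By stationarity this holds for every block of $r^2$ dates, and $\sum_j\alpha^{jr^2}\le Cn/r^2$. There are at most $\log n$ values of $r$, so (4) and optional stopping give
$$V\le Cn^{-1/2}\big(e^{10k}+e^{-ck^2}\log n\big).$$
Take $k=\lceil\sqrt{(\log\log n)/c}\,\rceil$. **q.e.d.**

## 5 The Foresight Derivative

### 5.1 Problem Formulation and Main Result

Let the $\xi_i$ be positive daily gross returns with finite mean. The security of Tsitsiklis and Van Roy has discounted payoff
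$$X_t=\alpha^tY_t,\qquad Y_t=\xi_{t+1}\cdots\xi_{t+n},\qquad0<\alpha<1.$$
They take lognormal returns and $n=100$. Rescaling the returns multiplies every reward by the same constant, so we assume $E[\xi_i]=1$. In their model, this amounts to working with discounted stock prices.

They discuss two heuristics. One is the thresholding strategy $\tau_B=\min\{t\mid Y_t\ge B\}$. The other is to wait until a recent low in the price is about to leave the window. For $h\le n/2$, we formalize the latter as the *low-point rule*
$$\sigma=\text{the first minimizer of }\xi_1\cdots\xi_t\text{ over }0\le t\le h.$$
The date $\sigma$ is known at time 0.

**Theorem 3** *(a) For every $n$, every $\alpha$, and every distribution of returns, $M\le20000\,V$. An expected reward of at least $M/20000$ is earned by a stopping time assembled from low-point and thresholding rules.*

*(b) For lognormal returns with fixed positive volatility and $\alpha=1-1/n$, there is a $c>0$ such that, for all $n\ge2$,*
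$$V\ge c\sqrt n\,\sup_BE[X_{\tau_B}].$$

### 5.2 Preliminaries

We begin with a maximal inequality, obtained from the forward–backward martingale decomposition of Lyons and Zheng (1988).

**Lemma 5** *For symmetric $\psi\in L_2(\pi)$,*
$$E\Big[\max_{t\le h}\psi(x_t)^2\Big]\le26\big(\|\psi\|^2+h\,\mathcal I(\psi)\big).$$

**Proof:** Write
$$\psi(x_{t+1})-\psi(x_t)=[\psi(x_{t+1})-(P\psi)(x_t)]-[\psi(x_t)-(P\psi)(x_t)].$$
Both brackets have squared norm $\mathcal I(\psi)$. The first is a martingale difference. The second has mean zero given $\xi_{t+2},\xi_{t+3},\ldots$, so it is a martingale difference in reversed time. Each of its partial sums is the total less a tail sum. Doob's inequality gives
$$\Big\|\max_{t\le h}|\psi(x_t)|\Big\|\le\|\psi\|+(2+3)\sqrt{h\,\mathcal I(\psi)},$$
and the Cauchy–Schwarz inequality completes the proof. **q.e.d.**

Next we bound the reward of the low-point rule. Let $\eta=1-E[\sqrt{\xi_1}]$, so that $E[(\sqrt{\xi_1}-1)^2]=2\eta$.

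**Lemma 6** *We have $E[Y_\sigma]\ge1+h\eta$.*

**Proof:** Let $R_j=\max_{0\le t\le j}\xi_{t+1}\cdots\xi_j$. Integrating out the returns after $\xi_h$ gives $E[Y_\sigma]=E[R_h]$. We have $R_0=1$ and $R_j=\max\{1,\xi_jR_{j-1}\}$, and $R_j$ is stochastically nondecreasing in $j$. Thus
$$\begin{aligned}E[R_j]-E[R_{j-1}]&=E[(1-\xi_jR_{j-1})^+]\\&\ge E\big[(1-\sqrt{\xi_jR_{j-1}})^+\big]\\&=E\big[\sqrt{R_j}\big]-(1-\eta)E\big[\sqrt{R_{j-1}}\big]\ \ge\ \eta.\end{aligned}$$
**q.e.d.**

The last lemma shows that, within one block, one of the two heuristics competes with the prophet.

**Lemma 7** *Let $v>0$, and let $\tau$ be the first $t\le h$ with $Y_t>v$, or $h$ if there is none. Then*
$$E\Big[\big(\max_{t\le h}Y_t-2v\big)^+\Big]\le3000\max_{\theta\in\{\sigma,\tau\}}E[(Y_\theta-v/16)^+].$$

**Proof:** Let $\mathcal P_t$ be the probability measure with density $Y_t$. The returns remain independent under $\mathcal P_t$. We use the inequality of Harris (1960), which states that increasing events in independent real variables are nonnegatively correlated. We apply it to the returns in $x_t$, conditionally on the others. Define
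$$q=E[Y_0;\,Y_0>v/8],\qquad\mathcal A=E[Y_\sigma;\,Y_\sigma>v/8],\qquad\mathcal B=E[Y_\tau;\,Y_\tau>v].$$
The events $\{\sigma=t\}$ and $\{Y_t>v/8\}$ are both increasing in $x_t$. With Lemma 6, this gives
$$\mathcal A\ge q\sum_t\mathcal P_t[\sigma=t]=q\,E[Y_\sigma]\ge q(1+h\eta).\tag{5}$$

Write $Y_t=L\xi$, where $\xi=\xi_{t+n}$. Since $E[\xi;\xi\ge1/2]\ge1/2$, we have $E[L;L>v/4]\le2q$. Define the symmetric function $\psi$ by $\psi(x_t)=(\sqrt{Y_t}-\sqrt v)^+$, so that $\|\psi\|^2\le q$.

To bound $\mathcal I(\psi)$, compare $\psi(x_t)$ with $(\sqrt L-\sqrt v)^+$, which ignores one coordinate. If $L>v/4$, the squared difference is at most $L(\sqrt\xi-1)^2$. Otherwise it is at most $Y_t\mathbf 1\{Y_t>v,\ \xi>4\}$. Hence
$$\mathcal I(\psi)\le4\eta q+\gamma,\qquad\text{where }\gamma=\mathcal P_t[Y_t>v,\ \xi>4].\tag{6}$$

The thresholding rule accounts for $\gamma$. Fix $1\le t\le h$. Under $\mathcal P_t$, the ratios
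$$\frac{Y_{t-j}}L=\frac{\xi_{t-j+1}\cdots\xi_t}{\xi_{t-j+n+1}\cdots\xi_{t+n-1}},\qquad j=1,\ldots,t,$$
form a nonnegative martingale with mean one. The event $D$ that none of them exceeds 4 therefore has probability at least $3/4$. It is also increasing in $x_t$.

On $D\cap\{Y_t>v,\ L\le v/4\}$, we have $\tau=t$. Moreover, $E[\xi;\xi>4]\le4E[(\sqrt\xi-1)^2]=8\eta$. Harris's inequality then yields
$$\begin{aligned}\tfrac34\gamma&\le\mathcal P_t[\xi>4,\ L>v/4]+\mathcal P_t[\tau=t,\ Y_t>v]\\&\le16\eta q+\mathcal P_t[\tau=t,\ Y_t>v].\end{aligned}$$
Summing over $t$ and using (5) and (6), we get
$$\|\psi\|^2+h\,\mathcal I(\psi)\le26\mathcal A+\tfrac43\mathcal B.$$

Since $(Y_t-2v)^+\le2\psi(x_t)^2$, Lemma 5 bounds the left side of the claim by $52(26\mathcal A+\frac43\mathcal B)$. Each of $\mathcal A$ and $\mathcal B$ is at most twice the maximum on the right side. **q.e.d.**

### 5.3 Proof of Theorem 3

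Note that $M\le1/(1-\alpha)<\infty$. Let $h$ be the largest integer with $h\le n/2$ and $\alpha^h\ge1/2$, and let $b=h+1$.

Suppose first that $h=\lfloor n/2\rfloor$. On the block $B_j$, we have $\alpha^{jb}Y_t/2\le X_t\le\alpha^{jb}Y_t$. Apply Lemma 7 to this block with $v=32u\alpha^{-jb}$. It provides a low-point or thresholding rule $\tau_j$ with
$$E\Big[\big(\max_{t\in B_j}X_t-64u\big)^+\Big]\le6000\,E[(X_{\tau_j}-u)^+].$$
The stopping time constructed in Lemma 1, with $k=3$, earns at least $M/18064$.

Otherwise $\alpha^b<1/2$, and stationarity gives $M\le2E[\max_{t\le h}Y_t]$. Lemma 7 with $v=M/20$ shows that one of the two rules $\theta$ satisfies $2M/5\le3000E[Y_\theta]\le6000E[X_\theta]$. This proves Part (a).

In Part (b), we have $h=\lfloor n/2\rfloor$, so Lemma 6 gives $V\ge(1+h\eta)/2$, where $\eta>0$ is fixed. On the other hand,
$$E[X_{\tau_B}]\le1+\sum_{t\ge1}\alpha^t\,\mathcal P_t[L\xi_t<B\le L\xi_{t+n}],$$
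where again $L=\xi_{t+1}\cdots\xi_{t+n-1}$. Under $\mathcal P_t$, the variable $\log L$ is normal with variance proportional to $n-1$. It is independent of $\log\xi_t$ and $\log\xi_{t+n}$, which are normal with parameters that do not depend on $n$. Each probability is therefore $O(n^{-1/2})$, uniformly in $B$. Since $\sum_t\alpha^t=n$, we obtain $E[X_{\tau_B}]=O(\sqrt n)$. **q.e.d.**

## 6 Extensions

### 6.1 Per-Stage Rewards

Theorem 1(b) holds with its constant increased by one if arbitrary nonnegative per-stage rewards accrue before stopping. The prophet gains at most their expected total, which the holder can collect by never stopping.

### 6.2 One Rule for All Reward Levels

Suppose that Assumption 1 holds and that the horizon and the support of $\nu$ are finite. Then a single randomized stopping time satisfies
$$\mathrm{Prob}[X_\tau\ge y]\ge\frac{\mathrm{Prob}[\max_tX_t\ge y]}{900(1+\log n)}\qquad\text{for all }y>0.$$
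To see this, take probability weights $\lambda_y$ on the attainable positive rewards, and let
$$f(z)=\sum_y\frac{\lambda_y\mathbf 1\{z\ge y\}}{\mathrm{Prob}[\max_tX_t\ge y]}.$$
The rewards $f(G_t)$ are symmetric and have prophet value one. Apply Theorem 1(b) for each $\lambda$, and then the minimax theorem for finite games.

## 7 Conclusion

On a window of length $n$, complete foresight can multiply the value by a factor linear in $n$. The worst factor is $(\log n)^{1-o(1)}$ for symmetric rewards, and it is bounded for the derivative of Tsitsiklis and Van Roy. Our constants are large, and at $n=100$ they do not improve on the elementary bound $n+1$.

Other prophet inequalities for dependent rewards assume negative dependence (Rinott and Samuel-Cahn, 1987), weak graphical dependence (Livanos, Patton, and Singla, 2024), or a common latent variable (Correa et al., 2026). Failure of thresholds under linear correlations was shown by Immorlica, Singla, and Waggoner (2020). Bayraktar and Zhou (2013) and Ernst, Rogers, and Zhou (2017) estimate the value of a fixed amount of foresight in Brownian models. Our passage to square roots, and Lemma 2, are modeled on capacitary and reverse Poincaré inequalities for diffusions (see Bakry, Gentil, and Ledoux, 2014).

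We have not closed the $\log\log\log n$ gap between Theorems 1(b) and 2(a). We also do not know whether Theorem 3(a) extends to every monotone function of the trailing return, or whether the guarantee of Theorem 1(b) can be attained by a rule as simple as those of Section 5.
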